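# Worst-Case Tightness of Remainder-Form Decomposition Functions with Any Number of Sign-Stable Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remainder-form decomposition function encloses the range of a mapping on an interval by splitting the mapping into two sign-stable terms and adding their ranges. This paper determines how much can be gained by allowing arbitrary nonlinear terms, and any number $k$ of them. For unrestricted $k$, and Jacobian bounds that are finite on at least one side in each coordinate, we find the worst-case error up to an absolute constant factor. If every bound is one-sided, the error bound of Khajenejad and Yong is exactly optimal. If instead all $n$ partial derivatives lie in $[-1,1]$ on the unit cube, their worst-case error $n$ drops to at most $1/\ln 4$, and this constant is sharp as $n\to\infty$. On the same class, the worst-case error with $2\le k\le 2^n$ terms has order $\sqrt{n/\ln(1+k/n)}$, which one explicit quadratic attains. The many-term upper bounds are existence results: the splitting is chosen separately for each interval and endpoint, and it uses the extreme value being bounded.

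## I. Introduction

Mixed-monotone reachability analysis replaces a nonlinear system by an embedding system that propagates the endpoints of an interval. Its accuracy depends on how well a decomposition function encloses the range of the vector field. A standard construction uses *sign-stable* functions, which are monotone in each coordinate, so that their ranges are determined by two vertices. One writes the vector field as a sum of such functions and adds their ranges.

Khajenejad and Yong [1] used two terms, one of them a remainder whose slopes dominate the Jacobian bounds. They proved that linear remainders are the tightest in that family, and they optimized the two endpoints separately. However, the enclosure stays valid without the slope restriction and with any number of terms. We ask how tight it can then become.

*Literature review.* Tight decomposition functions are given by global optimization problems [3], [4]. Computable alternatives based on Jacobian bounds appear in [1], [2], [5]. Nonlinear differences of monotone functions have been used for univariate functions of bounded variation [2] and for polynomials [6]. General remainder forms go back to [7], and recent work improves their convergence order in low dimension [8]. To our knowledge, earlier work gives neither an error lower bound that covers all sign-stable splittings nor a splitting with dimension-free error.

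In Boolean function analysis, sign-stable functions are called unate. The easier half of Lemma 3 is an additive analogue of the $O(\sqrt{n\ln k})$ sensitivity bound for intersections of $k$ unate sets [9], [10]. The finer quantity $\ln(1+k/n)$ is familiar from volume estimates for polytopes [11]. We also borrow oscillating test functions from homogenization [12] and a point-mass and Laplace mixture from sparse estimation [13].

*Contribution.* Our results are as follows.

1) For an unrestricted number of terms, we give a formula that is within a factor $800$ of the worst-case error, for all Jacobian bounds in Assumption 1.

2) When all bounds are one-sided, we show that no number of terms improves the worst-case error of [1].

3) When all coordinates share the same finite bounds, we find the exact limit of the worst-case error as $n\to\infty$. For the bounds $[-1,1]$ on the unit cube, it is $1/\ln 4$.

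4) For these last bounds, we determine the error with $k$ terms up to absolute constants for every $2\le k\le2^n$. We also find its leading constant when $\ln n\ll\ln k\ll n$.

The lower bounds apply to every splitting, however it is found. The many-term upper bounds show what splittings can represent, and they do not give an algorithm for finding an unknown range.

## II. Background and Problem Formulation

### A. Notation

We write $\mathbb N_n\triangleq\{1,\dots,n\}$, $Q\triangleq[0,1]^n$ and $s_+\triangleq\max\{s,0\}$. The vectors $\mathbf e_j$ and $\mathbf 1$ are the $j$-th unit vector and the all-ones vector. The Hausdorff distance between real intervals is $d_H$, and $\mathbb E$ denotes expectation. Enclosures are computed componentwise, so we consider scalar functions.

### B. Definitions and Preliminaries

**Definition 1 (Sign-Stable Functions).** A real function $g$ on an interval $\mathbb I\mathcal Z\subset\mathbb R^n$ is sign-stable with *pattern* $v\in\{\pm1\}^n$ if $v_jg$ is nondecreasing in $z_j$ for every $j$.

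No continuity is required. Such a function attains its extrema at two opposite vertices. It is also continuous almost everywhere, and hence measurable.

**Definition 2 ($k$-Term Remainder Form).** A *$k$-term splitting* of $f$ on $\mathbb I\mathcal Z$ is an identity $f=g_1+\dots+g_k$ on $\mathbb I\mathcal Z$ with sign-stable $g_i$. We define
$$T_k^f(\mathbb I\mathcal Z)\triangleq\bigcap\Big[\sum_i\min_{\mathbb I\mathcal Z}g_i,\ \sum_i\max_{\mathbb I\mathcal Z}g_i\Big],$$
where the intersection runs over all $k$-term splittings. The tight enclosure is $T_O^f(\mathbb I\mathcal Z)\triangleq[\min_{\mathbb I\mathcal Z} f,\max_{\mathbb I\mathcal Z} f]$.

Splittings restrict to subintervals, so $T_k^f$ preserves inclusion. It is also exact on points. Its endpoints are therefore lower and upper decomposition functions on ordered pairs of arguments. Terms with the same pattern can be merged, so $T_k^f$ is the same for all $k\ge2^n$. We denote this case by $k=\infty$.

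### C. Modeling Framework and Problem Statement

As in [1], each partial derivative has known bounds, at least one of them finite. We consider coordinates whose two bounds have opposite signs, since $f$ is already monotone in the others. Rescaling and reflecting the coordinates gives the following normal form.

**Assumption 1.** The domain is $Q$, and the bounds satisfy $0<\alpha_j\le\beta_j\le\infty$ with $\alpha_j<\infty$. The function $f$ belongs to the class $\mathcal F$ of continuous functions satisfying
$$-\alpha_js\le f(z+s\mathbf e_j)-f(z)\le\beta_js$$
for all $j$ and all $s>0$ with $z,z+s\mathbf e_j\in Q$.

The inclusion function $T_R^f$ of [1, Theorem 2] intersects the enclosures from the splittings $f=(f-\mathbf m^\top z)+\mathbf m^\top z$, where each $\mathbf m_j\in\{-\alpha_j,\beta_j\}$ is finite. Hence $T_O^f\subseteq T_k^f\subseteq T_R^f$ for $k\ge2$. By [1, Theorem 3],
$$d_H\big(T_R^f(Q),T_O^f(Q)\big)\le\textstyle\sum_j\alpha_j,\tag{1}$$
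and equality holds for $f=0$.

**Problem 1 (Worst-Case Error).** For $k\ge2$, determine
$$\mathcal E_k\triangleq\sup_{f\in\mathcal F}d_H\big(T_k^f(Q),T_O^f(Q)\big).$$

**Proposition 1 (Nonnegative Form).** *Let $\operatorname{err}_k(f)$ be the infimum of all $E$ such that $f-\min f+E$ is a sum of $k$ nonnegative sign-stable functions. Then $\operatorname{err}_k(f)$ is the error of the lower endpoint of $T_k^f(Q)$, and $\mathcal E_k=\sup_{f\in\mathcal F}\operatorname{err}_k(f)$. Deleting coordinates or decreasing the $\beta_j$ cannot increase $\mathcal E_k$.*

*Proof.* The first claim follows by subtracting from each term its minimum. The map $f(z)\mapsto-f(\mathbf 1-z)$ preserves $\mathcal F$ and exchanges the errors of the two endpoints, which gives the second claim. A function of fewer variables extends constantly in the others, and its splittings restrict to a face. Finally, decreasing $\beta_j$ shrinks $\mathcal F$. ∎

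## III. Main Results

### A. Splittings with an Unrestricted Number of Terms

For $0<a\le b<\infty$, define
$$\tau(a,b)\triangleq\Big[\frac1b\ln\Big(1+\frac ba\Big)+\frac1a\ln\Big(1+\frac ab\Big)\Big]^{-1},\tag{2}$$
and put $\tau(a,\infty)\triangleq\infty$. In particular, $\tau(1,1)=1/\ln4$. With $\tau_j\triangleq\tau(\alpha_j,\beta_j)$ and $\max\emptyset\triangleq0$, let
$$\Lambda\triangleq\min_{S\subseteq\mathbb N_n}\Big\{\sum_{j\in S}\alpha_j+\max_{j\notin S}\tau_j\Big\}.\tag{3}$$
The choice $S=\mathbb N_n$ gives the right side of (1). The coordinates outside $S$ contribute a maximum instead of a sum.

**Theorem 1 (Upper Bound).** *Under Assumption 1, $\mathcal E_\infty\le\Lambda$.*

*Proof.* Let $S$ attain (3), and put $t\triangleq\max_{j\notin S}\tau_j<\infty$. For $j\notin S$, let $\theta_j$ solve
$$\tau_j\theta_j'=\max\{\alpha_j\theta_j,\ \beta_j(1-\theta_j)\},\qquad\theta_j(0)=0.$$
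The two expressions in the maximum agree at $\theta_j=\beta_j/(\alpha_j+\beta_j)$. Separating variables and using (2) gives $\theta_j(1)=1$. Thus $\theta_{j,+}\triangleq\theta_j$ and $\theta_{j,-}\triangleq1-\theta_j$ are nonnegative on $[0,1]$.

The function $F\triangleq f-\min f+t+\sum_{j\in S}\alpha_jz_j$ satisfies $F\ge t$ and is nondecreasing in each coordinate of $S$. For $j\notin S$, it is Lipschitz on every line parallel to $\mathbf e_j$. Almost everywhere on such a line,
$$\partial_j(F\theta_{j,+})\ge-\alpha_j\theta_j+t\theta_j'\ge0,\qquad\partial_j(F\theta_{j,-})\le\beta_j(1-\theta_j)-t\theta_j'\le0.$$
Hence $F\prod_{j\notin S}\theta_{j,v_j}(z_j)$ is nonnegative and sign-stable for every choice of signs $(v_j)_{j\notin S}$. These products sum to $F$. Adding the term $\sum_{j\in S}\alpha_j(1-z_j)$ gives $f-\min f+\Lambda$. ∎

### B. Error Lower Bounds

**Theorem 2 (Optimality).** *Under Assumption 1, the following hold.*

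*(i) $\mathcal E_\infty\ge\Lambda/800$.*

*(ii) If $\beta_j=\infty$ for every $j$, then $\mathcal E_k=\sum_j\alpha_j$ for every $k\ge2$.*

*(iii) Fix $0<a\le b<\infty$. If $\alpha_j=a$ and $\beta_j=b$ for every $j$, then $\mathcal E_\infty\to\tau(a,b)$ as $n\to\infty$.*

The proof uses rapidly oscillating sawtooth functions. They are piecewise affine, so they also meet the regularity assumptions of [1].

For $p\in(0,1)$, let $\sigma$ be the continuous $1$-periodic function with $\sigma(0)=0$, slope $1-p$ on $[0,p]$ and slope $-p$ on $[p,1]$. For $h\in(0,\infty)^n$, put
$$s_\epsilon(z)\triangleq\epsilon\,\sigma(h^\top z/\epsilon),\qquad c_+\triangleq p,\qquad c_-\triangleq1-p.$$
Then $0\le s_\epsilon\le\epsilon$. A term that carries part of this oscillation must grow in the direction of its pattern. The first lemma measures that growth with one flow for each pattern.

**Lemma 1 (Flow Certificate).** *Let $\nu$ be a probability density on $Q$. For each pattern $v$, let $W_1^v,\dots,W_n^v\ge0$ be Lipschitz functions that vanish on $\partial Q$ and satisfy*
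$$\textstyle\sum_jc_{v_j}h_jW_j^v=\nu.\tag{4}$$
*Put $D_v\triangleq-\sum_jv_j\partial_jW_j^v$ and $\Gamma\triangleq\int_Q(\max_vD_v)_+$. Let $F_0$ be affine, with $F_0\le M$ on $\{\nu>0\}$.*

*Suppose that for all small $\epsilon$ there are functions $g_v\ge0$ on $Q$ with pattern $v$, bounded uniformly in $\epsilon$, such that $\sum_vg_v=F_0+s_\epsilon$ on $\{\nu>0\}$. Then $M\Gamma\ge1$.*

*Proof.* Let $\omega$ be smooth and $1$-periodic, with mean zero and $-1/(1-p)\le\omega\le1/p$. Write $\omega_\epsilon(z)\triangleq\omega(h^\top z/\epsilon)$. The test functions
$$\psi_j^v\triangleq W_j^v\,(1-v_jc_{v_j}\omega_\epsilon)$$
are nonnegative and vanish on $\partial Q$. Integration by parts on coordinate lines gives $\int g_vv_j\partial_j\psi_j^v\le0$. Summing over $j$ and $v$ and using (4), we obtain
$$0\le\sum_v\int g_vD_v+\sum_{v,j}c_{v_j}\int g_v\,\omega_\epsilon\,\partial_jW_j^v+\frac1\epsilon\int(F_0+s_\epsilon)\,\nu\,\omega'(h^\top z/\epsilon).\tag{5}$$

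On $\{\nu=0\}$, all $W_j^v$ vanish, so $D_v=0$ almost everywhere there. The first term of (5) is therefore at most $(M+\epsilon)\Gamma$.

The second term tends to zero with $\epsilon$. Indeed, for $\eta\in C^1(Q)$, the functions $g_v\eta$ have uniformly bounded size and variation on lines parallel to $\mathbf e_1$. On those lines, $\omega_\epsilon$ has an antiderivative of size $O(\epsilon)$. Thus $\int g_v\eta\,\omega_\epsilon\to0$. By density and uniform boundedness, the same holds for all $\eta\in L^1(Q)$.

In the third term, the part containing $F_0$ equals $-h_1^{-1}\int\partial_1(F_0\nu)\,\omega_\epsilon$, which tends to zero. The remaining part satisfies
$$\int\nu(z)\,(\sigma\omega')(h^\top z/\epsilon)\,dz\ \longrightarrow\ \int_0^1\sigma\omega'=-\int_0^1\sigma'\omega.$$
Hence $M\Gamma\ge\int_0^1\sigma'\omega$. Finally, let $\omega$ run through mollifications of $\sigma'/(p(1-p))$. These satisfy the required bounds, and the last integral tends to $1$. ∎

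**Lemma 2 (Steep Bounds).** *Suppose that $t>0$ satisfies $t\le\beta_j<\infty$ for all $j$ and $\sum_je^{-\beta_j/t}\le1$. Let $0<A\le\min\{\sum_j\alpha_j,\ t/100\}$ and $0<\delta<1$. Then*
$$\mathcal E_\infty\ge\Big[\frac1{A(1-\delta)}+\frac{10}{t\delta}\Big]^{-1}-2A\delta.$$

*Proof.* Choose $a_j\in[0,\alpha_j]$ with $\sum_ja_j=A$. Set $h=\beta$, $p=A/\sum_j\beta_j\le1/100$ and $\ell_j=p\beta_j-a_j$. Define
$$f_\epsilon\triangleq(s_\epsilon+\ell^\top z+A\delta)_+.$$
Its slopes in direction $j$ belong to $\{-a_j,0,\beta_j-a_j\}$, so $f_\epsilon\in\mathcal F$. Fix $E>\mathcal E_\infty$. Since $f_\epsilon\ge0$, the function $f_\epsilon+E$ is a sum of nonnegative sign-stable terms. These are bounded uniformly for $\epsilon\le1$.

Put $K_j\triangleq\beta_j/t\ge1$. Let $X$ have the product density $\rho(x)$ proportional to $\prod_jx_j^{K_j}(\delta-x_j)$ on $[0,\delta]^n$, extended by zero. Set
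$$\nu(z)\triangleq\frac1{1-\delta}\int_0^{1-\delta}\rho(z-u\mathbf 1)\,du.$$
This density is Lipschitz and vanishes on $\partial Q$. The vector $\ell$ is a difference of two nonnegative vectors that each sum to $A$. Hence $|\ell^\top z|\le A\delta$ on $\{\nu>0\}$. On that set, $f_\epsilon+E=F_0+s_\epsilon$ with $F_0$ affine and $F_0\le E+2A\delta$.

For $v=\mathbf 1$, take $W_j^v=\nu/A$ for all $j$. Then (4) holds, and
$$D_{\mathbf 1}(z)=\frac{\rho(z-(1-\delta)\mathbf 1)-\rho(z)}{A(1-\delta)}.$$
For any other $v$, select one $j$ with $v_j=-1$. Take $W_j^v=\nu/((1-p)\beta_j)$ and let the other components vanish. Again (4) holds, and $D_v=\partial_j\nu/((1-p)\beta_j)$. Since $\partial_j\rho\le K_j\rho/x_j$, it follows that
$$\Gamma\le\frac1{A(1-\delta)}+\frac{\mathbb E\max_j(\delta/X_j)}{(1-p)\,t\delta}.$$

For $0<s\le1/(3e)$, the inequality $K_j+2\le3^{K_j}$ gives
$$\Pr(X_j<\delta s)\le(K_j+2)s^{K_j+1}\le3e\,s^2e^{-K_j}.$$
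Thus $\Pr(\max_j\delta/X_j>w)\le3e/w^2$ for $w\ge3e$, and the expectation is at most $3e+1$. As $(3e+1)/(1-p)\le10$, Lemma 1 gives the claim when $E\downarrow\mathcal E_\infty$. ∎

*Proof of Theorem 2.* (i) Put $t=\Lambda/2$ and $S=\{j:\tau_j>t\}$. By (3), $\sum_{j\in S}\alpha_j\ge t$. Choose a minimal $J\subseteq S$ with $\sum_{j\in J}\alpha_j\ge t$. By Proposition 1, we may delete the other coordinates. We may also replace each infinite $\beta_j$ by a finite value for which $\tau_j>t$ still holds.

For $j\in J$ and $r=\beta_j/\alpha_j\ge1$,
$$\beta_j/t>\beta_j/\tau_j=\ln r+(1+r)\ln(1+1/r)\ge1+\ln r.$$
Therefore $\beta_j\ge t$ and $e^{-\beta_j/t}\le\alpha_j/(e\beta_j)\le\min\{1,\alpha_j/t\}/e$. By minimality of $J$, these numbers sum to at most $2/e$. Lemma 2 with $A=t/100$ and $\delta=1/8$ now gives
$$\mathcal E_\infty\ge A/2-A/4=\Lambda/800.$$

(ii) The upper bound is (1). For the lower bound, replace every $\beta_j$ by $t(1+\ln n)$ with $t$ large, and apply Lemma 2 with $A=\sum_j\alpha_j$. Let $t\to\infty$ and then $\delta\to0$.

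(iii) Theorem 1 gives $\mathcal E_\infty\le\tau(a,b)$. For the converse, take $h=(a+b)\mathbf 1$ and $p=a/(a+b)$. Then $s_\epsilon\in\mathcal F$, and the coefficients in (4) are $m_+\triangleq a$ and $m_-\triangleq b$.

Fix $0<\gamma<\tau(a,b)$. By (2), there are points $0<x_-<x_0<x_+<1$ with
$$q_-\triangleq e^{-b(x_0-x_-)/\gamma}<\frac a{a+b},\qquad q_+\triangleq e^{-a(x_+-x_0)/\gamma}<\frac b{a+b}.$$
Let $C_\pm(x)=e^{-m_\pm|x-x_0|/\gamma}$ between $x_0$ and $x_\pm$, and let $C_\pm=0$ elsewhere. In terms of Dirac masses,
$$\mp C_\pm'-m_\pm C_\pm/\gamma=q_\pm\delta_{x_\pm}-\delta_{x_0}.$$
Convolve both functions with the same smooth probability density, narrow enough to keep their supports in $(0,1)$. For the smoothed functions,
$$\Theta\triangleq\max_\pm\{\mp C_\pm'-m_\pm C_\pm/\gamma\}$$
satisfies $\int_0^1\Theta\le q_++q_--1<0$.

Next, add a small positive multiple of $\rho(x)\triangleq6x(1-x)$ to both $C_\pm$, and redefine $\Theta$ accordingly. Its integral remains negative. The ratios $r_\pm\triangleq C_\pm/\rho$ are now smooth and strictly positive on $[0,1]$. None of these choices depends on $n$. Define
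$$\nu\triangleq\prod_j\rho(z_j),\qquad Z_v\triangleq\sum_jm_{v_j}r_{v_j}(z_j),\qquad W_j^v\triangleq\frac{\nu\,r_{v_j}(z_j)}{Z_v}.$$
Then (4) holds, and $Z_v\ge cn$ for a constant $c>0$. Differentiating gives
$$\begin{aligned}D_v&=\frac\nu{Z_v}\sum_j\frac{-v_jC_{v_j}'(z_j)}{\rho(z_j)}+\frac\nu{Z_v^2}\sum_jv_jm_{v_j}(r_{v_j}r_{v_j}')(z_j)\\&\le\nu\Big[\frac1\gamma+\frac1{cn}\Big(\sum_j\frac{\Theta(z_j)}{\rho(z_j)}\Big)_++O(1/n)\Big],\end{aligned}$$
uniformly in $v$ and $z$.

Under $\nu$, the variables $\Theta(z_j)/\rho(z_j)$ are independent, identically distributed and integrable, with negative mean. The law of large numbers in $L^1$ yields $\Gamma\le1/\gamma+o(1)$. Applying Lemma 1 with any constant $F_0>\mathcal E_\infty$ gives $\liminf_n\mathcal E_\infty\ge\gamma$. Finally, let $\gamma\uparrow\tau(a,b)$. ∎

### C. Convergence Rate in the Number of Terms

We now determine how quickly the error falls as terms are added.

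**Theorem 3 (Error with $k$ Terms).** *Let $\alpha_j=\beta_j=1$ for every $j$, and put $L\triangleq\ln(1+k/n)$.*

*(i) $\mathcal E_2=n/2$.*

*(ii) For $2\le k\le2^n$,*
$$\tfrac1{28}\sqrt{n/L}\le\mathcal E_k\le55\sqrt{n/L}.$$
*Moreover, $f^\circ(z)\triangleq\sum_jz_j(1-z_j)$ satisfies $\operatorname{err}_k(f^\circ)\ge\frac1{55}\sqrt{n/L}$ for every $k\ge2$.*

*(iii) If $n\to\infty$ with $\ln n=o(\ln k)$ and $\ln k=o(n)$, then*
$$\mathcal E_k=(1+o(1))\sqrt{n/(8\ln k)}.$$

Thus the error has order $n/\sqrt k$ for $k\le n$, while bounded error requires exponentially many terms. We use one lemma for each direction.

**Lemma 3 (Edge Bound).** *Suppose that $f\ge0$ vanishes at every vertex of $Q$ and has total variation at least $V$ along every edge. For $k\ge2$,*
$$\operatorname{err}_k(f)\ge V\max\Big\{\sqrt{\frac n{8\ln k}},\ \frac1{4e\sqrt{2\pi}}\sqrt{\frac nL}\Big\}.$$

*Proof.* Let $f+E=\sum_ig_i$, where $g_i\ge0$ has pattern $v^i$. For a vertex $x$, let $\Delta_jg(x)$ be the increment of $g$ from $x_j=0$ to $x_j=1$. Each $g_i$ is monotone on each edge, so
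$$\textstyle\sum_iv_j^i\Delta_jg_i(x)\ge V,\qquad\sum_ig_i(x)=E.\tag{6}$$

Let $R$ be uniform on $\{\pm1\}^n$ and put $X=(\mathbf 1+R)/2$. Since $\mathbb E\Delta_jg(X)=2\mathbb E[R_jg(X)]$, the first relation in (6) gives
$$Vn\le2\textstyle\sum_i\mathbb E\big[g_i(X)\,R^\top v^i\big].\tag{7}$$
The right side is at most $2E\,\mathbb E\max_iR^\top v^i\le2E\sqrt{2n\ln k}$. This proves the first bound.

For the second bound, we adapt the distribution of the vertex to the patterns. Put $\mu=\sqrt L$ and $q=e^{-L}$. Let $U_1,\dots,U_k$ be independent. Each is zero with probability $1-q$ and otherwise has density $\frac\mu2e^{-\mu|s|}$. With an independent standard Gaussian vector $G$, let $P$ be the density of
$$Y\triangleq G+n^{-1/2}\textstyle\sum_iU_iv^i.$$
We have $\mathbb E(Y_j-G_j)^2=2kq/(nL)=2(1-e^{-L})/L\le2$. By Jensen's inequality, the marginal densities satisfy
$$P_j(0)\ge1/(e\sqrt{2\pi}).\tag{8}$$

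We claim that
$$|\nabla P^\top v^i|\le4\mu\sqrt n\,P\quad\text{for every }i.\tag{9}$$
Let $\varphi$ be the standard normal density, and let $\lambda$ be its convolution with the Laplace density above. Then $|\lambda'|\le\mu\lambda$, and Jensen's inequality gives $\lambda(s)\ge\frac\mu2e^{-\mu(|s|+1)}$. For $|s|>4\mu$,
$$|s|\varphi(s)\,e^{\mu^2+\mu+\mu|s|}\le(2\pi)^{-1/2}|s|\,e^{-3s^2/16+|s|/4}<1,$$
where the middle expression is largest at $|s|=2$. Since $1-q\le\mu^2$, this implies $(1-q)|\varphi'(s)|\le2\mu q\lambda(s)$. For $|s|\le4\mu$, we have $|\varphi'(s)|\le4\mu\varphi(s)$. In both cases, $\varrho\triangleq(1-q)\varphi+q\lambda$ satisfies $|\varrho'|\le4\mu\varrho$.

The density of $G+U_iv^i/\sqrt n$ is the product of $\varrho$ in direction $v^i$ and a Gaussian density on the orthogonal complement. It therefore satisfies (9) for this $i$. Convolution with the law of the remaining summands preserves the inequality, which proves the claim.

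Let $x(y)$ be the vertex with $x_j=1$ exactly when $y_j>0$. Integrating in $y_j$ gives
$$-\int g_i(x(y))\,\partial_jP(y)\,dy=\int_{\{y_j=0\}}\Delta_jg_i(x(y))\,P(y).$$
Multiply by $v_j^i$ and sum over $i$ and $j$. By (6) and (9), $V\sum_jP_j(0)\le4\mu\sqrt n\,E$. Now apply (8). ∎

For the upper bound, let $\Psi(s)\triangleq\ln(1+e^s)$ and $y\triangleq z-\frac12\mathbf 1$. Given patterns $v^1,\dots,v^k$ and $\kappa>0$, define
$$H(u,z)\triangleq\frac1k\sum_i\Psi(u+\kappa y^\top v^i),\qquad H_j^\pm(u,z)\triangleq\frac1k\sum_{i:\,v_j^i=\pm1}\Psi'(u+\kappa y^\top v^i).$$

**Lemma 4 (Implicit Splitting).** *Let $\alpha_j=\beta_j=1$ for every $j$, and let $B_0,B_1>0$. Suppose that each $z\in Q$ admits a number $u_0$ such that $H(u_0,z)\le B_0$ and $H_j^\pm(u_0,z)\ge B_1$ for all $j$ and both signs. Then $\mathcal E_k\le B_0/(2\kappa B_1)$.*

*Proof.* For $f\in\mathcal F$, put $F=f-\min f+B_0/(2\kappa B_1)$. The smooth function $H$ has $\partial_uH>0$, and $H(\cdot,z)$ maps $\mathbb R$ onto $(0,\infty)$. Hence
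$$H(u(z),z)=2\kappa B_1F(z)$$
defines a Lipschitz function $u$, with $u(z)\ge u_0$. Since $\Psi'$ is increasing, $H_j^\pm(u(z),z)\ge B_1$. Differentiating almost everywhere on any line parallel to $\mathbf e_j$ gives
$$(H_j^++H_j^-)(\kappa\pm\partial_ju)=2\kappa\,(H_j^\mp\pm B_1\partial_jF)\ge0.$$
Thus $|\partial_ju|\le\kappa$. It follows that $\Psi(u(z)+\kappa y^\top v^i)/(2\kappa B_1k)$ has pattern $v^i$. These $k$ positive functions sum to $F$. ∎

*Proof of Theorem 3.* Let $f^\wedge(z)\triangleq\sum_j\min\{z_j,1-z_j\}$. Both $f^\wedge$ and $f^\circ$ belong to $\mathcal F$. Lemma 3 applies to them with $V=1$ and $V=1/2$, respectively. This proves all lower bounds in (ii) and (iii).

*Part (i).* The splitting $f=\frac12(f+\mathbf 1^\top z)+\frac12(f-\mathbf 1^\top z)$ has lower endpoint
$$\tfrac12\big(f(0)+f(\mathbf 1)-n\big)\ge\min f-n/2.\tag{10}$$
This is the multivariate form of a classical Lipschitz bound [14].

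Conversely, let $f^\wedge+E=g_1+g_2$ with nonnegative sign-stable terms. Their patterns are opposite, since $f^\wedge$ is not monotone in any coordinate. Follow a path of $n$ edges along which $g_1$ is nondecreasing and $g_2$ is nonincreasing. On the first half of each edge, $g_1$ rises by at least $1/2$. At the last vertex $g_1\le E$, so $E\ge n/2$.

*Upper bound in (ii) for $L\le36$.* Let $N$ be the largest power of two with $2N\le k$, so $N>k/4$. Form an $N\times n$ matrix from the columns of an $N\times N$ Hadamard matrix, using each column at most $\lceil n/N\rceil$ times. Take its rows and their negatives as the $2N$ patterns. By orthogonality, the mean square of $y^\top v^i$ is at most
$$\tfrac14n\lceil n/N\rceil\le n+n^2/k.$$

Choose $\kappa=(n+n^2/k)^{-1/2}$ and $u_0=2$. Then $H\le\Psi(2)+1<3.2$. At least three quarters of the rows satisfy $|\kappa y^\top v^i|\le2$. Each such row supplies two opposite patterns with $\Psi'\ge1/2$, so $H_j^\pm\ge3/16$. Lemma 4 and the inequality $L\le k/n$ give
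$$\mathcal E_k\le9\sqrt{n+n^2/k}\le9\sqrt{1+L}\,\sqrt{n/L}\le55\sqrt{n/L}.$$

*Upper bound in (ii) for $L>36$.* Draw the patterns independently and uniformly. For a parameter $q\in(0,1)$, set
$$u_0(z)\triangleq\ln q-\sum_j\ln\cosh(\kappa y_j),\qquad\xi(v,z)\triangleq u_0(z)+\kappa y^\top v,$$
so that
$$e^{\xi(v,z)}=q\textstyle\prod_j\big(1+v_j\tanh(\kappa y_j)\big).\tag{11}$$
Below, $H$ and $H_j^\pm$ are evaluated at $(u_0(z),z)$.

Take $\mu=\sqrt{L/2}$, $\kappa=\mu/\sqrt n$ and $q=e^{-\mu^2/4}/8$. Since $k\le2^n$, we have $18<\mu^2\le n$. Hence $\kappa\le1$ and $|u_0|\le\ln8+3\mu^2/8\le\mu\sqrt n/2$. From (11), $\Psi(s)\le e^s$ and $\Psi'(s)\ge e^s-e^{2s}$, we obtain
$$\mathbb EH\le q,\qquad\mathbb EH_j^\pm\ge q/4-q^2e^{\mu^2/4}=q/8.$$

To control all $z$ at once, we use three standard inequalities [15], [16]. Here the $\varepsilon_i$ are independent uniform signs.

- *Symmetrization:* the expected uniform deviation of empirical means from their expectations is at most twice the expected supremum of the absolute $\varepsilon_i$-weighted means.
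- *Contraction:* applying $1$-Lipschitz maps that vanish at zero to the summands at most doubles the latter expectation.
- *Bounded differences:* if changing one of $k$ independent variables changes a function by at most $1/k$, the function exceeds its mean by $s$ with probability at most $e^{-2ks^2}$.

Directly from the definition of $\xi$,
$$\mathbb E\sup_z\Big|\frac1k\sum_i\varepsilon_i\xi(v^i,z)\Big|\le\frac{\max_z|u_0|+\kappa n/2}{\sqrt k}\le\mu\sqrt{n/k}.$$
Both $\Psi$ and $\Psi'$ are $1$-Lipschitz and lie in $[0,1]$ at zero. Apply symmetrization, and then contraction conditionally on the patterns. Each of the $2n+1$ functions $H,H_j^\pm$ then has expected uniform deviation at most
$$2\big(k^{-1/2}+2\mu\sqrt{n/k}\big)\le6\mu\sqrt{n/k}.$$

For $H$, the uniform deviation exceeds $12\mu\sqrt{n/k}$ with probability at most $1/2$, by Markov's inequality. For each $H_j^\pm$, this probability is at most $e^{-72n}$, by bounded differences. Hence some choice of patterns makes every deviation at most
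$$12\mu\sqrt{n/k}=12\mu\,(e^{2\mu^2}-1)^{-1/2}\le q/16,$$
where the last inequality uses $\mu^2>18$. Lemma 4 with $B_0=17q/16$ and $B_1=q/16$ gives $\mathcal E_k\le17/(2\kappa)\le13\sqrt{n/L}$.

*Upper bound in (iii).* Fix $\eta\in(0,1/4)$. Use the same random construction with
$$q=k^{\eta-1},\qquad\kappa^2=8(1-2\eta)(\ln k)/n\to0.$$
Consider the probability measure with density $e^\xi/q$ relative to the uniform measure on patterns. By (11), its coordinates are independent, with means $\tanh(\kappa y_j)=o(1)$. Since $s\tanh s-\ln\cosh s\le s^2/2$, the mean of $\xi$ under this measure is at most
$$\ln q+\kappa^2n/8=-\eta\ln k.$$
Its variance is at most $\kappa^2n/4\le2\ln k$. Thus $\xi\to-\infty$ in probability under this measure, uniformly in $z$. As $\Psi'(\xi)=e^\xi/(1+e^\xi)$, we get $\mathbb EH_j^\pm=(\frac12+o(1))q$, uniformly in $z$ and $j$. Also, $\mathbb EH\le q$.

For large $n$, all values $\Psi(\xi)$ and $\Psi'(\xi)$ lie in $[0,n]$. By the multiplicative Chernoff bound, at a fixed $z$ the inequalities
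$$H\le(1+\eta)q,\qquad H_j^\pm\ge(1-\eta)q/2$$
all hold except with probability $(2n+1)\exp(-c_\eta k^\eta/n)$, where $c_\eta>0$ depends only on $\eta$. Since $k^\eta$ grows faster than every power of $n$, some choice of patterns satisfies them on the whole grid $\{0,1/n,\dots,1\}^n$.

For any other $z$, use the value of $u_0$ at a nearest grid point. Each argument of $\Psi$ changes by at most $\kappa$, and both $\ln\Psi$ and $\ln\Psi'$ are $1$-Lipschitz. Lemma 4 therefore gives
$$\mathcal E_k\le\frac{e^{2\kappa}(1+\eta)}{(1-\eta)\,\kappa}.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

## IV. Comparison with Existing Inclusion Functions

### A. Comparison with $T_R^f$

The table lists worst-case errors on $Q$.

| Inclusion function | $-1\le\partial_jf\le1$ | $\partial_jf\ge-1$ only |
|---|---|---|
| $T_R^f$ of [1] | $n$ | $n$ |
| $T_2^f$ | $n/2$ | $n$ |
| $T_k^f$, $2\le k\le2^n$ | $\Theta\big(\sqrt{n/\ln(1+k/n)}\big)$ | $n$ |
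| $T_\infty^f$ | at most $1/\ln4$, sharp as $n\to\infty$ | $n$ |

Theorems 1 and 2 also describe the transition between the two columns. For the bounds $[-1,r]$ with $r\ge1$, we have $\Lambda=\min\{n,\tau(1,r)\}$, and $\tau(1,r)\sim r/\ln r$ as $r\to\infty$. For large $r$, extra terms therefore gain more than a constant factor exactly when $n\gg r/\ln r$.

The improvement in the first column has a cost in information. The functions $0$ and $-f^\wedge$ agree at all vertices, but their minima differ by $n/2$. Any valid method that sees only vertex values of $f$ and the bounds $[-1,1]$ thus has worst-case error at least $n/2$, which (10) attains. Our many-term splittings do better because they use $\min f$.

### B. Comparison with a Single Fixed Splitting

Like $T_R^f$, the inclusion function $T_k^f$ may select a different splitting for each endpoint and each interval. Both freedoms are needed for dimension-free error.

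**Proposition 2 (Fixed Splittings).** *Let $\alpha_j=\beta_j=1$ for every $j$, and allow any number of terms.*

*(i) The function $\operatorname{dist}(\mathbf 1^\top z,\mathbb Z)\in\mathcal F$ has range $[0,\frac12]$, but each single splitting of it gives an enclosure of width at least $\sqrt n$ on $Q$.*

*(ii) Each fixed splitting of $f^\wedge$ on $Q$ has lower-endpoint error at least $n/4$ on some, possibly degenerate, subinterval.*

*Proof.* (i) The function has variation $1$ on every edge. Inequality (7) holds with $V=1$, since its derivation does not use nonnegativity. Subtracting the midpoint of its range from each $g_i$ leaves (7) unchanged. As $\mathbb E|R^\top v^i|\le\sqrt n$, we obtain $n\le\sqrt n\sum_i(\max g_i-\min g_i)$.

(ii) Draw two random intervals with independent sides. Each side of $\mathbb I\mathcal Z_1$ is $[0,1]$ or $\{\frac12\}$, and each side of $\mathbb I\mathcal Z_2$ is $[0,\frac12]$ or $[\frac12,1]$, with equal probabilities. For any pattern, the minimizing vertex has the same law in both cases. Hence the two lower endpoints of the splitting have the same expectation. This expectation is at most $0$, because the minimum of $f^\wedge$ on $\mathbb I\mathcal Z_2$ is always $0$. The expected minimum on $\mathbb I\mathcal Z_1$ is $n/4$, which proves the claim. ∎

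## V. Application to Reachability Analysis

Consider the system
$$\dot x_t=-x_t+f^\circ(w_t),\qquad x_0=0,\qquad w_t\in Q.$$
Its smallest reachable state is $0$ at every time. The continuous-time embedding system holds the state coordinate fixed when it bounds the vector field. With the best $k$-term splittings, its lower framer is therefore
$$\underline x_t=-(1-e^{-t})\operatorname{err}_k(f^\circ).$$

Fix $c>0$. By Theorem 3, certifying $x_t\ge-c$ for all $t$ in this way requires
$$k\ge n\big(e^{n/(55c)^2}-1\big).$$
By Theorem 1, $2^n$ terms suffice when $c\ge1/\ln4$. In comparison, the lower framer obtained from $T_R^f$ with the exact Jacobian bounds converges to $-n$.

## VI. Conclusion and Future Work

We determined the worst-case error of sign-stable remainder forms with an unrestricted number of terms, up to an absolute constant. With one-sided Jacobian bounds, the linear remainders of [1] are already worst-case optimal. With identical finite bounds, the error is dimension-free, and we found its limit. With identical symmetric bounds, we also found the order of the error for every number of terms.

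Two questions remain open here. One is the dependence on $k$ for unequal or asymmetric bounds. The other is which structured vector fields allow good many-term splittings to be computed without knowing their extrema.
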